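# The Diagonal of a Semiparametric Differential Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent differential graph model of Xu and Gu, the change between two networks is a sparse difference of two inverse correlation matrices. Because correlation matrices have unit diagonal, the edges of this difference determine its diagonal. We ask whether that diagonal can be sparse, and what it costs to estimate. For almost every network on a $k$-connected graph, every nonzero differential graph has more than $k$ nonzero entries. Almost no dense network therefore admits a sparse change. When only the edges are assumed sparse, the estimation problem has a sharp threshold at largest eigenvalue 2. Up to this threshold, a rank-based estimator attains the usual sparse rate in Frobenius norm. Above it, a single known edge can make the minimax error as large as $n^{-\Theta(\sqrt\kappa)}$, where $\kappa$ is a small constant lower bound on the eigenvalues.

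## 1 Introduction

Many studies of gene networks aim to find the interactions that differ between two conditions. A common target is the difference of two precision matrices. It can be estimated directly when it is sparse, even if neither network is [21, 19, 3].

Expression data are rarely Gaussian. Xu and Gu [18] therefore model the two samples by transelliptical distributions with latent correlation matrices $\Sigma_X,\Sigma_Y$, and assume that $\Delta=\Sigma_Y^{-1}-\Sigma_X^{-1}$ has $s$ nonzero entries. This resembles the Gaussian assumption, but there is a difference. In a Gaussian model one may alter a single edge and leave everything else fixed. In the latent model all $d$ variances must still equal one, and the diagonal of the precision matrix has to move to restore them.

This paper studies that forced movement and has two main results.

* **The diagonal destroys exact sparsity.** For almost every network on a $k$-connected graph, every nonzero $\Delta$ has at least $k+1$ nonzero entries. For dense networks this gives $s\ge d$, which is sharp up to an additive 2.
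* **Its statistical cost has a threshold.** Suppose only the off-diagonal part of $\Delta$ is $s$-sparse, with bounded $\ell_{1,1}$ norm, and both spectra lie in $[\kappa,K]$. If $K\le2$, all of $\Delta$ can be estimated with Frobenius error $O(\sqrt{s\log d/n})$, for every $\kappa>0$. If $K>2$, $\kappa$ is small and $d\gg n$, the error with one changed edge can be at least $n^{-O(\sqrt\kappa)}\min\{1,\sqrt d/n\}$. Upper bounds show that both factors have the right form.

Section 2 discusses earlier work. Section 3 sets up the model and the estimators, and Section 4 states the results. Section 5 describes the network behind the lower bound, and Section 6 concludes. The proofs are in the appendices.

**Notation.** For a matrix $B$, we write $\|B\|_{0,0}$ for the number of nonzero entries, $\|B\|_{1,1}$ and $\|B\|_{\infty,\infty}$ for the sum and maximum of their absolute values, and $\|B\|_1,\|B\|_2$ for the induced norms. The vector $\operatorname{diag}B$ is the diagonal of $B$, and $\operatorname{Diag}v$ is the diagonal matrix built from $v$. The entrywise product is $\circ$, and $\sigma_a$ is column $a$ of $\Sigma$. Soft thresholding $\mathcal S_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$ acts entrywise. Correlation matrices are positive definite. Constants $c,C,C_1,\dots$ depend only on $\kappa$ and $K$ unless stated otherwise.

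## 2 Related Work

Direct estimators for Gaussian data were proposed in [21, 19]. Cai and Zhang [3] obtained the rate $\sqrt{s\log d/n}$ assuming only bounded spectra and bounded $\|\Delta\|_F$, and [20] gave minimax bounds. Rank-based estimators appear in [18, 12]. In [21, 19, 3, 18] the sparsity level counts diagonal entries too. For a single network, Rothman et al. [13] observed that passing to correlations removes the cost of the diagonal. We find that for a difference of dense networks this is true up to $K=2$ and fails beyond it. That the edges determine the diagonal goes back to Dempster [6]; see also [14].

Several techniques are borrowed. The proof of Theorem 4.3 adapts the stress argument from generic rigidity [4] and the link between connectivity and general position [10]. Rigidity was applied to a different question on graphical models in [7]. Approximate inverses with small entrywise residual are standard in debiasing [9], and the Chebyshev argument follows [5]. A sparse operator can be invertible on $\ell_2$ but not on $\ell_1$ when its graph grows exponentially [15], and our lower bound realizes this effect with a Hadamard square. The scale $\sqrt d/n$ for hidden dense signals is known from regression [16].

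## 3 Latent Differential Graphs with a Free Diagonal

### 3.1 Transelliptical Samples

A vector $X$ is transelliptical with latent correlation matrix $\Sigma$ if strictly increasing transformations of its coordinates have the joint law of $\xi\Sigma^{1/2}U$ [11]. Here $U$ is uniform on the sphere and $\xi>0$ is independent of $U$. We observe two independent samples of size $n$, with latent correlation matrices $\Sigma_X$ and $\Sigma_Y$. The *Kendall estimate* from a batch of observations is $\widehat\Sigma_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's tau.

### 3.2 The Forced Diagonal

Write $\Theta_X=\Sigma_X^{-1}$, $\Theta_Y=\Sigma_Y^{-1}$ and
$$\Delta=\Theta_Y-\Theta_X=A+\operatorname{Diag}\delta,\qquad \operatorname{diag}A=0 .$$
We call $A$ the edge part. The matrix $\Sigma_X\Delta\Sigma_Y=\Sigma_X-\Sigma_Y$ has zero diagonal, so
$$Q\delta=-\operatorname{diag}(\Sigma_XA\Sigma_Y),\qquad Q=\Sigma_X\circ\Sigma_Y\succ0. \tag{3.1}$$
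The edge part is unconstrained: each pair $(\Sigma_X,A)$ corresponds to exactly one $\Sigma_Y$ (Lemma C.1).

### 3.3 The Estimators

The tuning uses the bounds $\kappa,K,M$ of Section 4 and large constants $C_1,\dots,C_4$. Put $\lambda=\sqrt{\log d/n}$ and $\gamma=1-\kappa/K$. Split each sample into three equal parts.

**Edges.** Let $T$ be the least integer with $\gamma^T\le\lambda$. From the first part take disjoint batches of sizes $n_t=\lfloor(1-\gamma)\gamma^tn/3\rfloor$, $0\le t<T$, with Kendall estimates $\widehat\Sigma^{(t)}$. Set $\omega_t=\sqrt{\log d/n_t}$, $\mu_t=C_1\gamma^t\omega_t$ and
$$U_0=I,\qquad U_{t+1}=\mathcal S_{2\mu_t}\big(U_t-\widehat\Sigma^{(t)}U_t/K\big),\qquad \Omega=K^{-1}\sum_{t<T}U_t .$$
This gives $\Omega_X$ and $\Omega_Y$. Using Kendall estimates from the second parts, let $\widetilde\Delta$ be the symmetric part of $\Omega_X^\top(\widehat\Sigma_X-\widehat\Sigma_Y)\Omega_Y$. With $\nu=C_2M\lambda$, separate off-diagonal and diagonal entries to define
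$$\widehat A+\operatorname{Diag}\widehat\delta^{\rm thr}=\mathcal S_\nu(\widetilde\Delta).$$

**Diagonal.** Two further estimators solve (3.1) using the third parts.

* *Plug-in.* Let $\check\Sigma_X,\check\Sigma_Y$ be the Kendall estimates with off-diagonal entries soft thresholded at $C_3\lambda$, and let $\check Q=\check\Sigma_X\circ\check\Sigma_Y$. Set $\widehat\delta^{\rm plug}=-\check Q^{-1}\operatorname{diag}(\check\Sigma_X\widehat A\check\Sigma_Y)$.
* *Iterative.* Form $T'=\lceil C_4\log n\rceil$ equal batches. Starting at $\delta_0=0$, set
$$\delta_{t+1}=\delta_t-K^{-1}\operatorname{diag}\big(\widehat\Sigma_X^{(t)}(\widehat A+\operatorname{Diag}\delta_t)\widehat\Sigma_Y^{(t)}\big),\qquad\widehat\delta^{\rm it}=\delta_{T'} .$$

In each case the final estimator is $\widehat\Delta=\widehat A+\operatorname{Diag}\widehat\delta$.

## 4 Main Theory

The statistical results use two assumptions.

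**Assumption 4.1.** The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[\kappa,K]$, where $0<\kappa<1<K$.

**Assumption 4.2.** The edge part satisfies $\|A\|_{0,0}\le s$ and $\|A\|_{1,1}\le M$, where $s\ge2$ and $M\ge1$.

Assumption 4.2 is the sparsity condition of [18] with the diagonal exempted. The first theorem, which needs neither assumption, explains the exemption. A *network on a graph $G$* is a correlation matrix whose inverse vanishes at the non-edges of $G$. By Lemma C.1, the entries of the inverse on the edges parametrize these networks freely. "Almost every" refers to Lebesgue measure in those coordinates.

**Theorem 4.3.** Let $G$ be a $k$-connected graph on $d$ nodes, $k\geq1$. For almost every network $\Sigma_X$ on $G$, every correlation matrix $\Sigma_Y\ne\Sigma_X$ satisfies
$$\|\Sigma_Y^{-1}-\Sigma_X^{-1}\|_{0,0}\ge k+1 .$$

**Remark 4.4.** For the complete graph the bound is $d$, and changing one edge produces at most $d+2$ nonzero entries. If $G$ has a node of degree $k$, reversing the sign of that variable produces at most $2k$. In particular, for almost every dense network and every nonzero change, a guarantee of order $\sqrt{\|\Delta\|_{0,0}/n}$ gives no consistency when $d\ge n$.

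From now on, $d\ge n\ge C\log d$ for a large constant $C$. The next result shows that the dense diagonal does not prevent recovery of the edges. It is the common first step of our upper bounds.

**Proposition 4.5.** Under Assumptions 4.1 and 4.2, $\|\widetilde\Delta-\Delta\|_{\infty,\infty}\le\nu$ with probability at least $1-1/d$. On this event, $\|\widehat A-A\|_F\le2\nu\sqrt s$ and $\|\widehat A\|_{1,1}\le M$. If all nonzero entries of $A$ exceed $2\nu$ in magnitude, then $\widehat A$ also has the same support as $A$.

For the whole matrix, the answer depends on $K$.

**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 hold and $(K-1)(1-\kappa)<1$, which is always the case if $K\le2$. With probability at least $1-2/d$, the plug-in estimator satisfies
$$\|\widehat\Delta-\Delta\|_F\le CM\sqrt{s\log d/n}.$$
The same holds for arbitrary $K$ if $\|\Sigma_X\|_1,\|\Sigma_Y\|_1\le\bar\sigma$, with constants that also depend on $\bar\sigma$.

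**Theorem 4.7.** For each $K>2$ there are $\kappa_K,\Lambda_K>0$, depending only on $K$, with the following property. If $\kappa\le\kappa_K$, $n\ge C$ and $d\ge Cn$, then
$$\inf_{\widehat\Delta}\ \sup\ \mathbb P\Big(\|\widehat\Delta-\Delta\|_F\ge c\,n^{-\Lambda_K\sqrt\kappa}\min\big\{1,\sqrt d/n\big\}\Big)\ge\frac12 .$$
The supremum is over models satisfying Assumptions 4.1 and 4.2 with $s=2$ and $M=1$. The bound holds even if the data are Gaussian with known margins and $A$ is known.

**Theorem 4.8.** Suppose Assumptions 4.1 and 4.2 hold with $K>2$. One of $\widehat\delta^{\rm thr}$ and $\widehat\delta^{\rm it}$, chosen according to $(n,d,\kappa,K)$, gives with probability at least $1-2/d$
$$\|\widehat\Delta-\Delta\|_F\le CM\left[\sqrt{\frac{s\log d}{n}}+\min\left\{\Big(\frac{\log d}{n}\Big)^{\frac16\sqrt{\kappa/K}},\ \frac{\sqrt d\log^2d}{n}\right\}\right].$$

**Remark 4.9.** Consider one changed edge and $d=n^\beta$ with $\beta>1$ fixed. The rate $\sqrt{\log d/n}$ is attainable for every $\kappa>0$ **if and only if $K\le2$**. For fixed $K>2$ and small $\kappa$, the minimax error is $n^{-\Theta(\sqrt\kappa)}$ when $\beta\ge2$. When $1<\beta<2$, it equals $\sqrt d/n$ up to a factor $n^{O(\sqrt\kappa)}$. Without the normalization, a one-edge change can be estimated at rate $\sqrt{\log d/n}$ for all $\kappa$ and $K$ [3].

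## 5 A Network on Which the Diagonal Spreads

In place of simulations, we give the explicit family used for Theorem 4.7. Fix $K>2$ and put $q=\min\{2,K/2\}$, so that $2\sqrt q<K$. Put $\varepsilon=2\kappa\le1/4$. Define
$$m_0=\lceil2/(q-1)\rceil,\qquad m_\ell=\lfloor qm_{\ell-1}\rfloor,\qquad q_\ell=m_\ell/m_{\ell-1}\in[(1+q)/2,\,q].$$
Take mutually orthogonal spaces $V_0,\dots,V_L$ with dimensions $m_\ell$ and projections $P_\ell$, and let $N=m_L$. Each node $j$ has a loading vector $f_j$ and carries the variable
$$X_j=f_j^\top\zeta+\sqrt{1-\|f_j\|_2^2}\;\zeta_j',$$
where $\zeta$ and the $\zeta'_j$ are independent standard Gaussians.

**Levels $1,\dots,L$.** Let $(v_{\ell,i})_{i\le m_\ell}$ be an orthonormal basis of $V_\ell$. Let $(u_{\ell,i})_{i\le m_\ell}$ be unit vectors in $V_{\ell-1}$ with $\sum_iu_{\ell,i}u_{\ell,i}^\top=q_\ell P_{\ell-1}$. Such tight frames exist by the Schur–Horn theorem. Level $\ell$ has $2m_\ell$ nodes, with loadings
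$$\alpha_\ell u_{\ell,i}\pm\beta_\ell v_{\ell,i},\qquad \alpha_\ell^2+\beta_\ell^2=1-\varepsilon,\qquad\beta_\ell^2=\sqrt{q_\ell}\,\alpha_\ell^2 .$$

**Level $L+1$.** Take $N$ pairs of nodes $(i,\pm)$, signs $\chi\in\{\pm1\}^N$, an orthogonal map $O$ of $V_L$, and $0<\rho\le1/2$. Node $(i,\chi_i)$ has loading $\sqrt\rho\,Ov_{L,i}$. These $N$ nodes form level $L+1$, denoted $J$. Their partners and all remaining nodes have loading zero.

**The changed edge.** Since $\sum_{i'\ne i}(u_{1,i}^\top u_{1,i'})^2=q_1-1\ge1/m_1$, some $i\ne i'$ satisfy $|u_{1,i}^\top u_{1,i'}|\ge1/m_1$. Let $a,b$ be the corresponding level-one nodes with sign $+$, and set $A=\tau(e_ae_b^\top+e_be_a^\top)$.

The intuition is as follows. To keep level $\ell$ at unit variance, a variance change $x$ on $V_{\ell-1}$ must be offset by about $-x/\sqrt{q_\ell}$ on $V_\ell$, which has $q_\ell$ times as many dimensions. The correction keeps its Euclidean size as it travels, and only the noise $\varepsilon$ damps it. It finally reaches nodes whose identity is concealed by $O$.

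## 6 Conclusions

For dense networks, sparsity of a latent differential graph should be imposed on its edges alone. The diagonal then does not affect the rate when the eigenvalues are at most 2, and it can dominate the error as soon as larger eigenvalues are allowed. For $K>2$ we have determined the order of the minimax exponent as $\kappa\to0$. Its exact value, and the largest $\kappa$ at which the usual rate fails, remain open.

## References

[1] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.*, 2018.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] T. T. Cai and L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.*, 2021.

[4] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[5] S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

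[6] A. P. Dempster. Covariance selection. *Biometrics*, 1972.

[7] E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 2018.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[9] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[10] N. Linial, L. Lovász and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 1988.

[11] H. Liu, F. Han and C.-H. Zhang. Transelliptical graphical models. *NIPS*, 2012.

[12] M. Nikahd and S. A. Motahari. Efficient learning of differential network in multi-source non-paranormal graphical models. arXiv:2410.02496.

[13] A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2008.

[14] T. Sei and K. Yano. Minimum information dependence modeling. arXiv:2206.06792.

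[15] R. Tessera. The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. *Monatsh. Math.*, 2011.

[16] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[17] H. Weyl. *The Classical Groups*. Princeton, 1939.

[18] P. Xu and Q. Gu. Semiparametric differential graph models. *NIPS*, 2016.

[19] H. Yuan, R. Xi, C. Chen and M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 2017.

[20] B. Zhao, C. Ma and M. Kolar. Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.

[21] S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

# A Proof of Main Theorems

We repeatedly use the following property of soft thresholding:
$$|\widehat x-x|\le\mu\quad\Longrightarrow\quad|\mathcal S_\mu(\widehat x)|\le|x|,\qquad|\mathcal S_\mu(\widehat x)-x|\le\min\{|x|,2\mu\}. \tag{A.1}$$
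Each upper bound applies Lemma C.2 at most $Cd^2\log n$ times, always to vectors independent of the batch in question. The stated probabilities follow by a union bound.

*Proof of Theorem 4.3.* Let $\mathcal P_G$ be the cone of positive definite matrices that vanish at the non-edges of $G$. Call $\Theta\in\mathcal P_G$ bad if some symmetric $\Delta\ne0$ with $\|\Delta\|_{0,0}\le k$ satisfies $\Theta+\Delta\succ0$ and $\operatorname{diag}(\Theta+\Delta)^{-1}=\operatorname{diag}\Theta^{-1}$.

Badness is invariant under $\Theta\mapsto D\Theta D$ for positive diagonal $D$. These rescalings identify $\mathcal P_G$ diffeomorphically with the product of $(0,\infty)^d$ and the set of networks on $G$. It therefore suffices to show that the bad set is null in $\mathcal P_G$.

By Lemma B.4, for almost every $\Theta$, every principal submatrix of $\Sigma=\Theta^{-1}$ of order $k+1$ satisfies the conclusion of Lemma B.3. Suppose such a $\Theta$ is bad, and put $\Sigma'=(\Theta+\Delta)^{-1}$. The nonzero rows of $\Delta$ lie in some set $U$ of size $k+1$. The Schur complement formula gives
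$$(\Sigma'_{UU})^{-1}-(\Sigma_{UU})^{-1}=\Delta_{UU}.$$
By Lemma B.3, $\Delta$ has at least $k$ nonzero entries on or above the diagonal. At least one is off the diagonal, since otherwise $(\Sigma\circ\Sigma')\operatorname{diag}\Delta=0$ would force $\Delta=0$. Thus $\|\Delta\|_{0,0}\ge k+1$, a contradiction. $\square$

*Proof of Proposition 4.5.* For $t<T$ we have $n_t\ge cn\lambda\ge\log d$. Also $\lambda\le\omega_t\le C\lambda\gamma^{-t/2}$ and $\omega_{t+1}\le4\omega_t/\gamma$. Let $u_t$ be column $a$ of $U_t$. We show by induction that
$$\|u_t\|_2\le\gamma^t\quad(t\le T),\qquad\omega_t\|u_t\|_1\le\gamma^t\quad(t<T).$$
Both hold at $t=0$. Given them at $t$, Lemma C.2 yields $\|(\widehat\Sigma^{(t)}-\Sigma)u_t\|_\infty\le\mu_t$ for large $C_1$. Put $w_t=(I-\Sigma/K)u_t$, so that $\|w_t\|_2\le\gamma^{t+1}$. Thresholding at $2\mu_t$ gives
$$|u_{t+1,j}|\le(|w_{t,j}|-\mu_t)_+\le\min\{|w_{t,j}|,\ w_{t,j}^2/(4\mu_t)\},\qquad\|u_{t+1}-w_t\|_\infty\le3\mu_t .$$
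Hence $\|u_{t+1}\|_2\le\gamma^{t+1}$ and $\|u_{t+1}\|_1\le\gamma^{t+2}/(4C_1\omega_t)$, which closes the induction.

It follows that $\theta=\Omega e_a$ has $\|\theta\|_2\le1/\kappa$ and $\|\theta\|_1\le1/(\kappa\lambda)$. By telescoping,
$$r:=\Sigma\theta-e_a=-u_T+\sum_{t<T}(u_{t+1}-w_t),$$
so $\|r\|_\infty\le C\lambda$. Also $\|r\|_2\le K/\kappa+1$.

Take $\theta,r$ for column $a$ of $\Omega_X$, and $\theta',r'$ for column $b$ of $\Omega_Y$. By Lemma C.2, $\theta^\top(\widehat\Sigma_X-\widehat\Sigma_Y)\theta'$ is within $C\lambda$ of
$$\theta^\top\Sigma_X\Delta\Sigma_Y\theta'=\Delta_{ab}+r^\top\Delta(e_b+r')+e_a^\top\Delta r' .$$
For every $v$, Lemma B.1 gives $\|\Delta v\|_1\le(\|A\|_{1,1}+\|\delta\|_2)\|v\|_2\le CM\|v\|_2$. The last two terms are therefore at most $CM\lambda$ in absolute value. This proves the entrywise bound, and the other claims follow from (A.1). $\square$

*Proof of Theorem 4.6.* By Lemma C.2 and (A.1), both samples satisfy $|\check\Sigma_{jk}|\le|\Sigma_{jk}|$ and $|\check\Sigma_{jk}-\Sigma_{jk}|\le C\lambda$. Define
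$$y_{ab}=\check\sigma_{X,a}\circ\check\sigma_{Y,b}-\sigma_{X,a}\circ\sigma_{Y,b}.$$
Entrywise, $|y_{ab}|\le C\lambda(|\sigma_{X,a}|+|\sigma_{Y,b}|)$, so $\|y_{ab}\|_2\le C\lambda$. From (3.1),
$$\check Q(\delta-\widehat\delta^{\rm plug})=\operatorname{diag}\big(\Sigma_X(\widehat A-A)\Sigma_Y\big)+\sum_{a,b}\widehat A_{ab}y_{ab}+(\check Q-Q)\delta .$$
By Proposition 4.5, the first two terms have Euclidean norm at most $CM\lambda\sqrt s$. It remains to bound the third term and $\|\check Q^{-1}\|_2$.

Suppose $\varrho=(K-1)(1-\kappa)<1$. Lemma B.1 gives $\|\check Q-I\|_1\le\|Q-I\|_1\le\varrho$. Since $\check Q$ is symmetric, $\|\check Q^{-1}\|_2\le1/(1-\varrho)$. Moreover $\|\delta\|_1\le KM/(1-\varrho)$. The columns of $\check Q-Q$ are the vectors $y_{aa}$, so $\|(\check Q-Q)\delta\|_2\le C\lambda\|\delta\|_1\le CM\lambda$.

Under the alternative hypothesis, $\|\check Q-Q\|_2\le\|\check Q-Q\|_1\le C\bar\sigma\lambda\le\kappa/2$. Then $\|\check Q^{-1}\|_2\le2/\kappa$ and $\|(\check Q-Q)\delta\|_2\le C\bar\sigma M\lambda$. $\square$

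*Proof of Theorem 4.7.* Use the family of Section 5, with the largest $L$ for which the levels and pairs fit in $\min\{d,n^2\}$ nodes. The level sizes grow geometrically, so $c\min\{d,n^2\}\le N\le n^2$. Put
$$\Lambda=\frac{4}{\log((1+q)/2)},\qquad h=N^{-\Lambda\sqrt\kappa}\le e^{-4\sqrt\kappa L}.$$
Choose $\kappa_K\le1/8$ with $\Lambda\sqrt{\kappa_K}\le1/4$. Then $h^2N\ge\sqrt N$.

*The signal.* Take $\tau=c_1h$ with $c_1$ small. For $\rho\le c$, Lemmas B.5 and B.6 show that the model satisfies both assumptions and that
$$\frac1{\sqrt N}\Big|\sum_{j\in J}\delta_j\Big|\ge c\rho h\tau-C\rho\tau^2\ge\eta:=c_2\rho h^2,\qquad\|\delta_J\|_2\le C\eta/h .$$
Nodes with zero loading have $\delta_j=0$, by the uniqueness in Lemma C.1. So the vector $w_i=\delta_{(i,+)}-\delta_{(i,-)}$ satisfies $|\chi^\top w|\ge\eta\sqrt N$ and $\|w\|_2\le C\eta/h$.

Define $\widehat w$ in the same way from an estimator $\widehat\Delta$. If $\|\widehat\Delta-\Delta\|_F\le\eta/4$, then $\|\widehat w-w\|_2\le\eta/2$, and the event
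$$\mathcal B=\{|\chi^\top\widehat w|>c_3h\sqrt N\,\|\widehat w\|_2\}$$
occurs. The constants $c_1,c_2,c_3$ do not depend on $\rho,O,\chi$.

*The information.* Draw $\chi$ uniformly and $O$ from Haar measure, independently. Consider three joint laws of $\chi$ and the data:

* $\mathbb P$ is the true law.
* Under $\mathbb P_1$, both samples come from $N(0,\Sigma_X)$.
* $\mathbb P_0$ is obtained from $\mathbb P_1$ by replacing the variables in $J$ with independent standard Gaussians.

Under $\mathbb P_0$ the signs are independent of the data. Hoeffding's inequality gives $\mathbb P_0(\mathcal B)\le2e^{-c_3^2h^2N/2}$.

Revealing the latent vectors $\zeta$ can only increase the second moment of a likelihood ratio. Lemma C.3 with $2n$ observations therefore gives
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le(1-\rho^2)^{-n(2n+1)}\le e^{6n^2\rho^2}.$$
Choose $\rho=c_4h\sqrt N/n\le c_4$ with $c_4$ small. By Cauchy–Schwarz, $\mathbb P_1(\mathcal B)\le2e^{-c_3^2h^2N/8}$.

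For fixed $(O,\chi)$, the divergence between $N(0,\Sigma_Y)$ and $N(0,\Sigma_X)$ is at most $\frac12\operatorname{tr}(\Delta(\Sigma_X-\Sigma_Y))\le C\tau^2$. By convexity, $\mathrm{KL}(\mathbb P\|\mathbb P_1)\le Cnh^2$. Data processing now gives
$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_1)+\log2}{\log(1/\mathbb P_1(\mathcal B))}\le\frac{Cnh^2+\log2}{c_3^2h^2N/8-\log2}\le\frac12,$$
because $N/n$ and $h^2N$ exceed large constants.

Some member of the family thus has error above $\eta/4$ with probability at least $1/2$. Finally,
$$\eta=c_2c_4h^3\sqrt N/n\ge c\,n^{-6\Lambda\sqrt\kappa}\min\{1,\sqrt d/n\}.$$
Take $\Lambda_K=6\Lambda$. All members of the family share the same $A$ and have standard normal margins. $\square$

*Proof of Theorem 4.8.* By Proposition 4.5, only the diagonal remains to be bounded.

*Thresholding.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and write
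$$R(x)=T_k\Big(\frac{K+\kappa-2x}{K-\kappa}\Big)\Big/T_k\Big(\frac{K+\kappa}{K-\kappa}\Big)=1-xp(x).$$
The standard Chebyshev bound gives $|R|\le2e^{-2k\sqrt{\kappa/K}}$ on $[\kappa,K]$. The roots of $R$ are positive, so its coefficients alternate in sign. Since $\|Q\|_1\le K$ and $K\ge2$,
$$\|p(Q)\|_1\le R(-K)/K\le T_k(7)/K\le14^k/K.$$
Decompose $\delta=\delta'+\delta''$ with $\delta'=R(Q)\delta$ and $\delta''=p(Q)Q\delta$. Lemma B.1 gives $\|\delta'\|_2\le CMe^{-2k\sqrt{\kappa/K}}$ and $\|\delta''\|_1\le14^kM$. By (A.1),
$$\|\widehat\delta^{\rm thr}-\delta\|_2^2\le\sum_j\min\{\delta_j^2,4\nu^2\}\le2\|\delta'\|_2^2+4\nu\|\delta''\|_1\le CM^2\big(e^{-4k\sqrt{\kappa/K}}+14^k\lambda\big).$$
Take $k=\lfloor\frac16\log(1/\lambda)\rfloor$. Then $14^k\lambda\le\lambda^{1/2}$. As $\frac23\sqrt{\kappa/K}<\frac12$, the right side is at most $CM^2\lambda^{\frac23\sqrt{\kappa/K}}$. This is the first term in the minimum.

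*Iteration.* Put $\bar\omega=\sqrt d\log^2d/n$. If $\bar\omega$ exceeds a small constant, the first bound already suffices. Otherwise, the batch size $m$ and $\omega=\sqrt{\log d/m}$ satisfy $\omega+\sqrt d\,\omega^2\le C\bar\omega\le1$. Since $\|v\|_1\le\sqrt d\|v\|_2$, Lemma C.2 gives $|e_j^\top(\widehat\Sigma-\Sigma)v|\le C\omega\|v\|_2$.

Let $B=\widehat A+\operatorname{Diag}\delta_t$, and let $E_X,E_Y$ be the errors of the Kendall estimates in round $t$. Then
$$\widehat\Sigma_XB\widehat\Sigma_Y-\Sigma_XB\Sigma_Y=E_XB\widehat\Sigma_Y+\Sigma_XBE_Y .$$
Condition on the past, and for the first term also on the $Y$ batch. The diagonal of this matrix has Euclidean norm at most
$$C\omega\big(\|B\widehat\Sigma_Y\|_F+\|B\Sigma_X\|_F\big)\le C\omega(1+\sqrt d\,\omega)(M+\|\delta_t\|_2),$$
where we used $\|BE_Ye_j\|_2\le(M+\|\delta_t\|_2)\|E_Y\|_{\infty,\infty}$.

Let $\delta^\circ=-Q^{-1}\operatorname{diag}(\Sigma_X\widehat A\Sigma_Y)$. It satisfies $\|\delta^\circ\|_2\le CM$ and $\|\delta^\circ-\delta\|_2\le C\|\widehat A-A\|_F$. Since $\|I-Q/K\|_2\le\gamma$,
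$$\|\delta_{t+1}-\delta^\circ\|_2\le(\gamma+C\bar\omega)\|\delta_t-\delta^\circ\|_2+CM\bar\omega .$$
For small $\bar\omega$ the factor is at most $(1+\gamma)/2$. After $T'$ rounds the distance is at most $CM\bar\omega$. $\square$

# B Lemmas in the Proof of Main Theorems

**Lemma B.1.** Under Assumption 4.1, the spectrum of $Q$ lies in $[\kappa,K]$, and
$$\|\sigma_a\|_2^2\le K,\qquad\|Q-I\|_1\le(K-1)(1-\kappa),\qquad\|Q\delta\|_1\le K\|A\|_{1,1},\qquad\|\delta\|_2\le K^2\|A\|_F/\kappa .$$

*Proof.* The spectral bound follows from the Schur product theorem. The diagonal of $(KI-\Sigma)(\Sigma-\kappa I)\succeq0$ gives $\sum_{j\ne a}\Sigma_{ja}^2\le(K-1)(1-\kappa)$. With Cauchy–Schwarz, this yields the first two inequalities and $\|\sigma_{X,a}\circ\sigma_{Y,b}\|_1\le K$. The last two follow from (3.1). $\square$

**Lemma B.2.** For almost every symmetric $m\times m$ matrix $\Sigma$, every square submatrix of the matrix with columns $\sigma_a\circ\sigma_b$, $a\le b$, is nonsingular.

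*Proof.* Suppose some minor vanishes identically. Choose one of least order $p$, with row set $J$ and column set $S$. Clearly $p\ge2$. View $S$ as a graph with loops, and let $U$ be its set of endpoints.

Work on an open set where all smaller minors are nonzero, as are all minors of $\Sigma$ itself. The latter holds generically, as the Hilbert matrix shows. The submatrix then has corank one. Its left and right kernel vectors are given by cofactors, so they are smooth and have no zero coordinate. Encode them as a diagonal matrix $D$ with support exactly $J$ and a symmetric matrix $\Gamma$ with support exactly $S$:
$$(\Sigma D\Sigma)_S=0,\qquad\operatorname{diag}(\Sigma\Gamma\Sigma)_J=0 .$$
Differentiate $\operatorname{tr}(D\Sigma\Gamma\Sigma)=0$ in an arbitrary symmetric direction. The derivatives of $D$ and $\Gamma$ drop out, leaving $\Gamma\Sigma D+D\Sigma\Gamma=0$. Entrywise,
$$(\Gamma\Sigma)_{ij}D_{jj}+D_{ii}(\Gamma\Sigma)_{ji}=0. \tag{B.1}$$

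If $i\notin J$, then row $i$ of $\Gamma$ has at most $p$ nonzero entries and is orthogonal to the $p$ columns of $\Sigma$ indexed by $J$. It must vanish, so $U\subseteq J$.

If $j\in J\setminus U$, then row $j$ of the minor consists of distinct monomials in variables that occur in no other row. Expansion along that row shows that the minor is a nonzero polynomial. Hence $U=J$.

By (B.1), $(\Gamma\Sigma)_{jj}=0$ for $j\in U$. Each of these $p$ rows of $\Gamma$ therefore has at least two nonzero entries. As $|S|=p$, the graph $S$ has no loops and is a disjoint union of cycles. If there were several cycles, taking $\Sigma$ block diagonal would factor the minor into smaller nonzero minors. So $S$ is a single cycle $1,\dots,p$.

The equations $(\Gamma\Sigma)_{jj}=0$ force $p$ to be even, so $p\ge4$, and they give $\Gamma_{a,a+1}\propto(-1)^a/\Sigma_{a,a+1}$. Then $(\Sigma\Gamma\Sigma)_{11}=0$ becomes
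$$\sum_{a=1}^p(-1)^a\,\Sigma_{1a}\Sigma_{1,a+1}/\Sigma_{a,a+1}=0,$$
with indices modulo $p$. The coefficient of $\Sigma_{13}$ is $\Sigma_{12}/\Sigma_{23}-\Sigma_{14}/\Sigma_{34}$, so this cannot hold on an open set. $\square$

**Lemma B.3.** For almost every positive definite $m\times m$ matrix $\Sigma$, the following holds. If $\Sigma'\ne\Sigma$ is positive definite with the same diagonal, then $\Sigma'^{-1}-\Sigma^{-1}$ has at least $m-1$ nonzero entries on or above the diagonal.

*Proof.* Suppose not. Then there is a set $S$ of at most $m-2$ positions such that the matrices $\Theta=\Sigma^{-1}$ admitting a nonzero difference supported in $S$ form a set of positive measure.

All conditions involved are semialgebraic. Such a set has interior, it admits a semialgebraic choice of the difference, and that choice is continuously differentiable on a dense open subset of the interior [2]. So on some open set there is a differentiable $\Delta(\Theta)\ne0$, supported in $S$, for which $\Sigma'=(\Theta+\Delta)^{-1}$ has the same diagonal as $\Sigma$. Fix a point of this set at which Lemma B.2 holds. Differentiation gives
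$$\operatorname{diag}(\Sigma\dot\Theta\Sigma)=\operatorname{diag}\big(\Sigma'(\dot\Theta+\dot\Delta)\Sigma'\big)\quad\text{for all symmetric }\dot\Theta. \tag{B.2}$$

Let $\mathcal D$ be the space of diagonal $D$ with $(\Sigma D\Sigma)_S=0$, and define $\mathcal D'$ likewise from $\Sigma'$. Pairing (B.2) with $D\in\mathcal D'$ removes $\dot\Delta$ and shows that $\Sigma D\Sigma=\Sigma'D\Sigma'$. Hence $\mathcal D'\subseteq\mathcal D$. By Lemma B.2, $\dim\mathcal D=m-|S|\le\dim\mathcal D'$, so the two spaces coincide.

Lemma B.2 also shows that any $m-|S|\ge2$ coordinates of $D\in\mathcal D$ can be prescribed freely. We may therefore choose $D_1,D_2\in\mathcal D$ such that $D_1$ is invertible and $D_2D_1^{-1}$ has distinct diagonal entries. The matrix $Z=\Theta\Sigma'$ satisfies $ZD_iZ^\top=D_i$, so it commutes with $D_2D_1^{-1}$ and is diagonal. Since $\Sigma'=\Sigma Z$ has the same diagonal as $\Sigma$, we get $Z=I$. This contradicts $\Delta\neq0$. $\square$

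**Lemma B.4.** If $G$ is $k$-connected and $|U|=k+1$, the map $\Theta\mapsto(\Theta^{-1})_{UU}$ on $\mathcal P_G$ pulls null sets back to null sets.

*Proof.* It suffices to show that the differential is onto almost everywhere. Let $\Sigma=\Theta^{-1}$. If a symmetric $H$ is orthogonal to the image of the differential, then $\Sigma_{\cdot U}H\Sigma_{U\cdot}$ vanishes on the diagonal and on the edges of $G$.

Fix $j\in U$. By the fan form of Menger's theorem, there are $k$ paths from $j$ to the $k$ nodes of $U\setminus\{j\}$ that meet only at $j$. Remove $j$ from each and add the trivial path $\{j\}$. This gives $k+1$ disjoint paths onto $U$ from a set $W$ consisting of $j$ and $k$ of its neighbours.

If $\Theta$ has nonzero off-diagonal entries exactly on these paths, then $\Sigma_{WU}$ has exactly one nonzero entry in each row and column. So $\det\Sigma_{WU}$ is a nonzero rational function on $\mathcal P_G$. For almost every $\Theta$, the relation $\Sigma_{WU}H\Sigma_{Uj}=0$ thus gives $H\Sigma_{Uj}=0$. This holds for every $j\in U$, so $H=0$. $\square$

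The next two lemmas concern the family of Section 5. Let $Q_0=\Sigma_X\circ\Sigma_X$ and $g=2\sigma_{X,a}\circ\sigma_{X,b}$. Let $z_\ell$ be the indicator vector of level $\ell$, scaled to unit length.

**Lemma B.5.** For all $O,\chi,\rho$, we have $|z_{L+1}^\top Q_0^{-1}g|\ge c\rho e^{-4\sqrt\kappa L}$.

*Proof.* Put $F(x)=\sum_jx_jf_jf_j^\top$. Then
$$(Q_0x)_j=f_j^\top F(x)f_j+(1-\|f_j\|_2^4)x_j .$$
The matrices $\Pi_\ell=P_\ell/\sqrt{m_\ell}$ are orthonormal. For $\ell\le L$, the sum of $f_jf_j^\top$ over level $\ell$ is
$$2q_\ell\alpha_\ell^2P_{\ell-1}+2\beta_\ell^2P_\ell. \tag{B.3}$$
With $t_\ell=\sqrt2\beta_\ell^2\in[1/2,1]$, this gives
$$F(z_\ell)=t_\ell(\Pi_{\ell-1}+\Pi_\ell)\quad(\ell\le L),\qquad F(z_{L+1})=\rho\Pi_L .$$
Since $f_j^\top P_\ell f_j$ depends only on the level of $j$, the span of $z_1,\dots,z_{L+1}$ is invariant under the symmetric matrix $Q_0$.

On this span, $Q_0$ acts as a positive definite tridiagonal matrix $\bar Q$. Its diagonal is $2t_1^2+\varepsilon',\dots,2t_L^2+\varepsilon',1$, where $\varepsilon'=1-(1-\varepsilon)^2\le4\kappa$. Its off-diagonal is $t_1t_2,\dots,t_{L-1}t_L,\,t_L\rho$.

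We have $2+\varepsilon'/t_\ell^2\le2+16\kappa\le2\cosh(4\sqrt\kappa)$. Fischer's inequality, monotonicity of the determinant and the formula for a tridiagonal Toeplitz determinant give
$$\det\bar Q\le\Big(\prod_{\ell\le L}t_\ell^2\Big)\frac{\sinh(4\sqrt\kappa(L+1))}{\sinh(4\sqrt\kappa)}\le Ce^{4\sqrt\kappa L}\prod_{\ell\le L}t_\ell^2 .$$
By the cofactor formula,
$$|(\bar Q^{-1})_{L+1,1}|=\frac{\rho\prod_\ell t_\ell^2}{t_1\det\bar Q}\ge c\rho e^{-4\sqrt\kappa L}.$$

It remains to project $g$. For $\ell\ge1$ we have $f_a^\top P_\ell f_b=0$. Hence $z_\ell^\top g=2f_a^\top F(z_\ell)f_b=0$ for $\ell\ge2$, whereas
$$z_1^\top g=\Big(\frac{2t_1}{\sqrt{m_0}}+\frac{4\varepsilon}{\sqrt{2m_1}}\Big)\alpha_1^2\,u_{1,i}^\top u_{1,i'}$$
has absolute value at least $c$. The claim follows from $z_{L+1}^\top Q_0^{-1}g=(\bar Q^{-1})_{L+1,1}\,z_1^\top g$. $\square$

**Lemma B.6.** If $\rho,\tau\le c$, then Assumption 4.1 holds, and
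$$\|\Delta\|_F\le C\tau,\qquad\|\delta_J\|_2\le C\rho\tau,\qquad\|(\delta+\tau Q_0^{-1}g)_J\|_2\le C\rho\tau^2 .$$

*Proof.* By (B.3), the sum of $f_jf_j^\top$ over levels $1,\dots,L$ has norm at most
$$2(1-\varepsilon)\frac{\sqrt q+q}{1+\sqrt q}=2(1-\varepsilon)\sqrt q.$$
Let $W$ be the complement of $J$. Then $\|(\Sigma_X)_{WW}\|_2\le2\sqrt q$, $\|(\Sigma_X)_{JW}\|_2\le2\sqrt\rho$ and $(\Sigma_X)_{JJ}=I$. Every noise variance is at least $2\kappa$. For small $\rho$, the spectrum of $\Sigma_X$ therefore lies in $[2\kappa,(2\sqrt q+K)/2]$.

As long as the spectrum of $\Sigma_Y$ lies in $[\kappa,K]$, Lemma B.1 gives $\|\Delta\|_F\le C\tau$, and hence $\|\Sigma_X-\Sigma_Y\|_F\le C\tau$. By continuity in $\tau$ (Lemma C.1), that spectrum cannot reach $\kappa$ or $K$ while $\tau\le c$.

The identity $\Theta_{JW}=-\Theta_{JJ}\Sigma_{JW}(\Sigma_{WW})^{-1}$, and the same identity with $\Sigma$ and $\Theta$ exchanged, show that $\Sigma_{JW}$ and $\Theta_{JW}$ have comparable spectral norms. Since $(\Theta_Y)_{JW}=(\Theta_X)_{JW}$, we get $\|(\Sigma_Y)_{JW}\|_2\le C\sqrt\rho$. The rows of (3.1) in $J$ read
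$$\delta_J=-\operatorname{diag}\big((\Sigma_X)_{JW}\Delta_{WW}(\Sigma_Y)_{WJ}\big),$$
so $\|\delta_J\|_2\le C\rho\tau$. It follows that $\|(\Sigma_X\Delta)_{J\cdot}\|_F$ and $\|(\Delta\Sigma_Y)_{\cdot J}\|_F$ are at most $C\sqrt\rho\,\tau$.

Substituting $\Sigma_Y=\Sigma_X-\Sigma_X\Delta\Sigma_Y$ into $\operatorname{diag}(\Sigma_X\Delta\Sigma_Y)=0$ gives
$$Q_0\delta+\tau g=r:=\operatorname{diag}(\Sigma_X\Delta\Sigma_X\Delta\Sigma_Y).$$
Here $\|r\|_2\le C\tau^2$ and $\|r_J\|_2\le C\rho\tau^2$. The vector $y=Q_0^{-1}r$ satisfies $\|y\|_2\le C\tau^2$ and $y_J=r_J-(Q_0)_{JW}y_W$. Since $\|(Q_0)_{JW}\|_2\le\|(\Sigma_X)_{JW}\|_2^2\le4\rho$, we conclude that $\|y_J\|_2\le C\rho\tau^2$. $\square$

# C Auxiliary Lemmas

**Lemma C.1** ([6]). For every symmetric $B$, there is a unique correlation matrix whose inverse agrees with $B$ off the diagonal. It depends smoothly on $B$.

*Proof.* Minimize $\operatorname{tr}\Theta-\log\det\Theta$ over positive definite matrices $\Theta=B+\operatorname{Diag}x$. This function is strictly convex with compact sublevel sets. Its stationarity condition is $\operatorname{diag}\Theta^{-1}=\mathbf 1$. The Hessian $\Theta^{-1}\circ\Theta^{-1}$ is positive definite, so the implicit function theorem gives smoothness. $\square$

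**Lemma C.2.** Let $\Sigma$ have spectrum in $[\kappa,K]$. Let $\widehat\Sigma$ be its Kendall estimate from $m\ge\max\{2,\log d\}$ observations, and put $\omega=\sqrt{\log d/m}$. For fixed $u,v$, with probability at least $1-d^{-6}$,
$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\big(\omega\|u\|_2\|v\|_2+\omega^2\|u\|_1\|v\|_2+\omega^3\|u\|_1\|v\|_1\big).$$

*Proof.* Put $W_{jk}=\widehat\tau_{jk}-\mathbb E\widehat\tau_{jk}$. Hoeffding's inequality for U-statistics [8] gives $\|W\|_{\infty,\infty}\le C\omega$ with probability at least $1-d^{-7}$. By Taylor's theorem,
$$\widehat\Sigma_{jk}-\Sigma_{jk}=\frac\pi2\sqrt{1-\Sigma_{jk}^2}\,W_{jk}+O\big(|\Sigma_{jk}|\omega^2+\omega^3\big).$$
The rows of $\Sigma$ have bounded Euclidean norm, so the remainder contributes the last two terms of the bound.

For the linear term, let $Z=\operatorname{sign}(X-X')$, where $X'$ is an independent copy of $X$. Barber and Kolar [1] proved that $Z$ is sub-Gaussian with a constant depending only on the condition number of $\Sigma$. That is, $\|x^\top Z\|_{\psi_2}\le C\|x\|_2$ for all $x$.

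The matrix $\Psi_{jk}=1-\sqrt{1-\Sigma_{jk}^2}$ is a convex combination of even Hadamard powers of $\Sigma$. It is therefore positive semidefinite with unit diagonal. Let $y\sim N(0,\Psi)$. The linear term is $\pi/2$ times a centred U-statistic with kernel
$$(u^\top Z)(v^\top Z)-\mathbb E_y\big[((u\circ y)^\top Z)((v\circ y)^\top Z)\big].$$
By Jensen's inequality and Cauchy–Schwarz, this kernel has $\psi_1$ norm at most $C\|u\|_2\|v\|_2$. A U-statistic is an average of means of $\lfloor m/2\rfloor$ independent copies of its kernel [8]. Bernstein's bound thus applies and gives the deviation $C\omega\|u\|_2\|v\|_2$ with probability at least $1-d^{-7}$. $\square$

**Lemma C.3.** Under $\mathbb P_0$, let $(\zeta_i,x_i)_{i\le k}$ be independent standard Gaussian vectors in $\mathbb R^N\times\mathbb R^N$. Under $\mathbb P_1$, let $x_i=\sqrt\rho\,O\zeta_i+\sqrt{1-\rho}\,\zeta_i'$, where $0<\rho<1$, the $\zeta_i,\zeta_i'$ are independent standard Gaussians, and $O$ is a single independent Haar orthogonal matrix. Then
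$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le(1-\rho^2)^{-k(k+1)/2}.$$

*Proof.* For fixed $O$, the likelihood ratio $L_O$ of one pair is a Mehler kernel. It acts on Hermite polynomials of degree $j$ as $\rho^{j/2}$ times the $j$-th symmetric power of $O$. Hence
$$\mathbb E_0L_OL_{O'}=\sum_{j\ge0}\rho^j\operatorname{tr}\operatorname{Sym}^j(O^\top O')=\det(I-\rho O^\top O')^{-1}.$$
The required second moment is therefore $\mathbb E_O\det(I-\rho O)^{-k}$. By Molien's formula it equals $\sum_j\rho^jd_j$, where $d_j$ is the dimension of the orthogonally invariant homogeneous polynomials of degree $j$ in $k$ vectors. The first fundamental theorem of invariant theory [17] says that these invariants are generated by the $k(k+1)/2$ inner products. The series is thus dominated coefficientwise by $(1-\rho^2)^{-k(k+1)/2}$. $\square$
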